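# Bouncy Hamiltonian dynamics seen from its bounces: Short proofs of validity and of the piecewise deterministic limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The bouncy Hamiltonian dynamics of Chin and Nishimura (2024) links Hamiltonian Monte Carlo (HMC) to samplers based on piecewise-deterministic Markov processes (PDMPs). The link rests on two theorems: the dynamics generates valid rejection-free proposals, and it converges to a PDMP when its inertia is refreshed increasingly often. We give simpler, self-contained proofs of both, under weaker assumptions. Both proofs use the fact that a bounce reverses the sign of the rate at which inertia is spent. For the limit theorem, it suffices to inspect this sign near the finitely many bounces of the PDMP, so no per-step error estimate is needed. For validity, the same rate is the Jacobian of a change of variables in which a bounce evidently preserves volume. Neither proof uses second derivatives of the target or any assumption on the set of degenerate bounces.

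*Keywords:* Markov chain Monte Carlo, bouncy particle sampler, coupling, billiards, slice sampling

## 1 Introduction

Many successful Markov chain Monte Carlo algorithms steer an auxiliary velocity by the gradient of the target. In HMC (Duane et al. 1987) the velocity changes smoothly and deterministically. In PDMP samplers such as the bouncy particle sampler (Bouchard-Côté et al. 2018) and the zig-zag (Bierkens et al. 2019), it jumps at random times.

Nishimura et al. (2024) showed that the zig-zag is a refreshment limit of HMC with Laplace momentum. Chin and Nishimura (2024) then obtained the Hamiltonian PDMPs of Vanetti et al. (2017) as refreshment limits of a deterministic dynamics, which bounces whenever an *inertia* variable is exhausted. Their Theorem 3.1 says that this dynamics is well-defined, reversible, volume preserving and energy conserving. Their Theorems 3.2 and 3.3 give the limit.

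The existing proofs involve substantial calculation. Volume preservation is obtained by differentiating the bounce time and the reflection, then evaluating a rank-one perturbation of a product of three Jacobians. Well-definedness is referred to the zig-zag paper. Convergence is obtained by showing that two coupled processes separate with probability $O(\Delta^2)$ on each refreshment interval of length $\Delta$. That estimate takes a Hessian bound, a case analysis at a threshold of order $\Delta$, and a bound on double bounces. We know of no other proofs of these theorems.

In this article, we organize both arguments around the bounces. For the limit, we keep the coupling of Nishimura et al. (2024) and Chin and Nishimura (2024) but discard the error analysis. The former authors motivate their theorem by noting that a nonzero directional derivative keeps its sign for a short time. This observation becomes a complete proof when it is applied at the bounces of the limiting path, whose number does not grow as $\Delta\to0$. Monmarché (2019) also works from jump to jump, proving a weak limit of discrete walks through their skeleton chains.

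For validity, we borrow from billiards. The invariant flux measure and the mean free path computation are classical (Chernov and Markarian 2006, Chapter 2). So is the use of volume preservation to discard singular trajectories (Alexander 1975; Gallagher et al. 2013, Chapter 4). Related volume arguments for samplers appear in Neal (2003, Section 7), Afshar and Domke (2015), and Chevallier et al. (2025). Keeping the inertia as a coordinate makes the wall of the billiard flat, and we can derive what we need directly. We invoke no theorem on billiards and no result of the two papers above.

## 2 Background

### 2.1 Surrogate dynamics and reflections

Let $\pi(x)\propto\exp\{-U_{\rm tar}(x)\}$ be a probability density on $\mathbb R^d$. Let $U_{\rm sur}$ be a surrogate potential, and put $U_{\rm dif}=U_{\rm tar}-U_{\rm sur}$. Throughout, $U_{\rm sur}$ is $C^2$ and $U_{\rm tar}$ is $C^1$.

Write $z=(x,v)$, and let $\phi_t$ be the flow of
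$$\dot x=v,\qquad \dot v=-\nabla U_{\rm sur}(x). \tag{1}$$
The flow is $C^1$ on its open domain of definition. It conserves $U_{\rm sur}(x)+\|v\|^2/2$, is reversed by negating $v$, and has Jacobian determinant one by Liouville's theorem.

We call the derivative of $U_{\rm dif}$ along this flow the *slope*:
$$a(z)=v^\top\nabla U_{\rm dif}(x).$$
The reflection is
$$R(x,v)=\left(x,\ v-\frac{2a(x,v)}{\|\nabla U_{\rm dif}(x)\|^2}\nabla U_{\rm dif}(x)\right),$$
taken to be the identity where $\nabla U_{\rm dif}(x)=0$. For each $x$ it acts on $v$ as an orthogonal involution. It therefore preserves $\|v\|$ and, by Fubini's theorem, Lebesgue measure on $\mathbb R^{2d}$. It also reverses the slope:
$$a(Rz)=-a(z). \tag{2}$$

### 2.2 The piecewise-deterministic Markov process

The PDMP $Z$ follows (1) and jumps from $z$ to $Rz$ at rate $a^+(z)=\max\{a(z),0\}$ (Davis 1984; Vanetti et al. 2017). From a state $z$, the next bounce occurs when $\int_0^t a^+(\phi_s z)\,ds$ reaches an independent $\mathrm{Exp}(1)$ variable. The waiting time, which may be infinite, has density
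$$a^+(\phi_t z)\exp\left\{-\int_0^t a^+(\phi_s z)\,ds\right\},\qquad 0<t<\infty. \tag{3}$$
All paths are taken to be right-continuous.

## 3 Bouncy Hamiltonian Dynamics

### 3.1 Rejection-free proposals through a change of variables

Adjoin an inertia $\iota$ that is spent at rate $a$. This gives the *free flow*
$$\psi_t(z,\iota)=\bigl(\phi_t z,\ \iota+U_{\rm dif}(x)-U_{\rm dif}(x_t)\bigr)$$
on $\mathbb R^{2d+1}$, where $x_t$ is the position of $\phi_t z$. It is $C^1$, and block triangularity gives $\det D\psi_t=\det D\phi_t=1$.

The bouncy dynamics starts from a state $w$ in $E=\mathbb R^{2d}\times(0,\infty)$. It follows $\psi$ until it reaches a state $(y,0)$, where necessarily $a(y)\ge0$. If $a(y)>0$, it jumps to $(Ry,0)$. By (2) the inertia then increases, and the motion continues under the same rule.

This defines a state $\Phi_t w$ up to a lifetime $\zeta(w)$. Since bounded solutions of (1) can be continued, the lifetime can be finite in only three ways:

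* *Glancing:* the inertia runs out at a point with $a(y)=0$.
* *Escape:* $z_t$ is unbounded on $[0,\zeta)$.
* *Accumulation:* $z_t$ is bounded on $[0,\zeta)$ but bounces infinitely often.

Let $D_t$ be the set of $w\in E$ for which $\zeta(w)>t$ and $t$ is not a bounce time. Define the velocity flip and the augmented energy by
$$J(x,v,\iota)=(x,-v,\iota),\qquad H(x,v,\iota)=U_{\rm tar}(x)+\|v\|^2/2+\iota .$$

**Theorem 3.1.** *The lifetime is infinite for almost every initial state. For every $t>0$, the set $D_t$ has full measure in $E$, and $\Phi_t$ is a volume preserving bijection from $D_t$ onto $JD_t$. On $D_t$ it satisfies $\Phi_tJ\Phi_t=J$ and $H\circ\Phi_t=H$.*

This contains Theorem 3.1 of Chin and Nishimura (2024). They additionally assume that the glancing states form manifolds of small dimension, and their proof uses second derivatives of $U_{\rm tar}$ in differentiating $R$.

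Our proof, in Supplement A, labels each state by an adjacent bounce point $y$ and the signed time $s$ since that bounce. Volume becomes $|a(y)|\,dy\,ds$. Passing through a bounce reflects $y$ and translates $s$, and neither operation changes this measure.

### 3.2 The refreshment limit through the sign of the slope

Fix any $z_0\in\mathbb R^{2d}$. Run the bouncy dynamics from $z_0$, replacing the inertia with an independent $\mathrm{Exp}(1)$ variable at times $0,\Delta,2\Delta,\dots$. Let $Z^{\rm H}_\Delta$ be the resulting position and velocity. If a lifetime ends within a refreshment interval, we hold the path constant on that interval. Any other convention would do, since the proof shows that this happens before a given time with vanishing probability.

**Theorem 3.2 (Weak Convergence).** *Suppose that $\limsup_{\|x\|\to\infty}\|\nabla U_{\rm sur}(x)\|/\|x\|<\infty$. As $\Delta\to0$, the law of $Z^{\rm H}_\Delta$ on the Skorokhod space $D[0,\infty)$ converges weakly to that of the PDMP started at $z_0$.*

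We deduce this from a coupling.

**Theorem 3.3 (Strong Convergence).** *Under the same assumption, $Z^{\rm H}_\Delta$ can be coupled with a copy $Z^{\rm P}_\Delta$ of that PDMP so that, for every $T>0$,*
$$\lim_{\Delta\to0}\mathbb P\left(Z^{\rm H}_\Delta=Z^{\rm P}_\Delta\text{ on }[0,T]\right)=1 .$$
*In particular, their Skorokhod distance on $[0,T]$ tends to zero in probability.*

Paths that agree on $[0,T]$ are within $e^{-T}$ of each other in the standard metric on $D[0,\infty)$ (Ethier and Kurtz 1986, Section 3.5). The distance between $Z^{\rm H}_\Delta$ and $Z^{\rm P}_\Delta$ in that metric thus tends to zero in probability. The law of $Z^{\rm P}_\Delta$ does not depend on $\Delta$, so Theorem 3.2 follows.

Supplement B proves Theorem 3.3. The two processes spend the same exponential variable, one at rate $a$ and the other at rate $a^+$. Where the PDMP does not exhaust it, neither does the bouncy dynamics. Shortly before a PDMP bounce the two rates are equal, and shortly after it neither process can bounce.

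## 4 Discussion

Working from the bounces removes the main calculation from each proof, along with the assumptions that supported it. The theorems now cover targets with only one continuous derivative, such as those built from the Huber loss. The original rate of convergence is not lost. For $C^2$ targets, the proof of Chin and Nishimura (2024) bounds the probability of separation by $O(\Delta)$, and a remark in Supplement B improves this to $o(\Delta)$.

The connection to billiards is exact. The quantity $h=U_{\rm dif}(x)+\iota$ is conserved, so the position moves under $U_{\rm sur}$ inside $\{U_{\rm dif}\le h\}$ and reflects at the boundary. For $U_{\rm sur}=0$, this is the ideal reflective slice sampler of Neal (2003, Section 7) with slice height $e^{-h}$. Refreshing the inertia amounts to redrawing that height.

# Supplement

## A Proof of Theorem 3.1

Put $F(y,s)=\psi_s(y,0)$ and
$$\Omega_\pm=\{(y,s):\ \pm s>0\ \text{ and }\ F(y,\theta s)\in E\text{ for all }0<\theta\le1\}.$$
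Thus $\Omega_+$ labels a state by the previous zero of its inertia, and $\Omega_-$ by the next one. Lemma A.1 below shows that $F$ is injective on each of these sets and carries $|a(y)|\,dy\,ds$ to Lebesgue measure.

We write $|A|$ for the Lebesgue measure of $A$. All sets and maps below are Borel, being built from hitting times of continuous flows and from injective Borel images.

**Proof** (*of energy conservation and time-reversibility*). The energy $H$ is the sum of $U_{\rm sur}+\|v\|^2/2$ and $U_{\rm dif}+\iota$. The free flow and the reflection conserve both terms.

Now read a trajectory backward with its velocity negated, letting $J$ act on $(x,v)$ as well. Free motion remains free motion. Since $J$ commutes with $R$, a bounce $y\mapsto Ry$ becomes $JRy\mapsto Jy=R(JRy)$, with incoming slope $a(JRy)=a(y)>0$. The reversed path is therefore a trajectory, and $J\Phi_t$ is an involution of $D_t$. Equivalently, $\Phi_t$ is a bijection from $D_t$ onto $JD_t$ with $\Phi_tJ\Phi_t=J$. ∎

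**Proof** (*of volume preservation*). We show that
$$|\Phi_tA|=|A|\qquad\text{for every Borel }A\subset D_t. \tag{4}$$
If no state of $A$ bounces before $t$, this follows from $\det D\psi_t=1$.

Suppose every state of $A$ bounces exactly once before $t$. Write such a state as $F(y,s)$ with $(y,s)\in\Omega_-$, so that it bounces at $y$ at time $-s$. Then
$$\Phi_tF(y,s)=F(Ry,s+t),\qquad (Ry,s+t)\in\Omega_+ .$$
The map $(y,s)\mapsto(Ry,s+t)$ preserves $|a(y)|\,dy\,ds$, because $R$ preserves both Lebesgue measure and $|a|$. Lemma A.1 gives (4).

In general, a state of $D_t$ has finitely many bounces before $t$, and we can place one rational time between each consecutive pair. There are countably many finite lists of rationals. Hence $A$ splits into countably many Borel pieces, on each of which $\Phi_t$ is either $\psi_t$ or a fixed composition of one-bounce maps. Each piece keeps its volume, and the images are disjoint since $\Phi_t$ is injective. This proves (4). ∎

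**Proof** (*of well-definedness*). By (4), $\int_{D_t}f\circ\Phi_t\le\int_Ef$ for every Borel $f\ge0$. Integrate over $t\in(0,T)$. A trajectory has only countably many bounce times, so Tonelli's theorem gives
$$\int_E\int_0^{T\wedge\zeta(w)}f(\Phi_tw)\,dt\,dw\ \le\ T\int_Ef . \tag{5}$$
One choice of $f$ excludes each way of having $\zeta\le T$.

*Glancing.* Let $f$ be the indicator of $G=F\{(y,s)\in\Omega_-:a(y)=0\}$. By Lemma A.1, $|G|=0$, so almost every trajectory spends zero time in $G$ before $T$. A trajectory that ends by glancing spends its whole last flight there.

*Escape.* Let $f=\|v\|e^{-H}$, which is integrable because $\pi$ is a probability density. Since $H$ is conserved, (5) gives $\int_0^{T\wedge\zeta}\|v_t\|\,dt<\infty$ for almost every $w$. Then $x_t$ is bounded on $[0,T\wedge\zeta)$, and conservation of $U_{\rm sur}+\|v\|^2/2$ bounds $v_t$ too.

*Accumulation.* When $a(y)<0$, let $\ell(y)>0$ be the first positive time at which $F(y,\cdot)$ has zero inertia, or $\infty$ if there is none. Fix an integer $r$ and let
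$$S=\{(y,s):\ \|y\|\le r,\ a(y)<0,\ 0<s<\ell(y)<\infty\}\subset\Omega_+ .$$
Set $f(F(y,s))=1/\ell(y)$ for $(y,s)\in S$, and $f=0$ outside $F(S)$. Lemma A.1 gives
$$\int_Ef\le\int_{\|y\|\le r}|a(y)|\,dy<\infty .$$
Each flight between consecutive bounces that starts in this ball and ends before $T$ contributes exactly one to the inner integral in (5). Almost every trajectory therefore has finitely many such flights for every $r$, which rules out accumulation.

Taking $T=1,2,\dots$ shows that $\zeta=\infty$ almost everywhere.

Finally, suppose $w$ bounces exactly at a given time $t$. For some rational $q<t$, we have $w\in D_q$ and $\Phi_qw\in F\{(y,s)\in\Omega_-:s=q-t\}$. This set is null by Lemma A.1, so such $w$ form a null set by (4). Hence $D_t$ has full measure. ∎

**Lemma A.1.** *The map $F$ is injective on $\Omega_+$ and on $\Omega_-$. If $S$ is a Borel subset of either set and $f\ge0$ is Borel, then*
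$$\int_{F(S)}f(w)\,dw=\int_Sf(F(y,s))\,|a(y)|\,dy\,ds .$$

**Proof.** We recover $(y,s)$ from $F(y,s)$ by running the free flow until the inertia first vanishes, backward for $\Omega_+$ and forward for $\Omega_-$. This proves injectivity.

Differentiating $F(y,s+u)=\psi_s(F(y,u))$ in $(y,u)$ at $u=0$ gives
$$DF(y,s)=D\psi_s(y,0)\begin{pmatrix}I_{2d}&*\\0&-a(y)\end{pmatrix},$$
so $|\det DF(y,s)|=|a(y)|$. The claim is now the change of variables formula $\int_{F(S)}f=\int_S(f\circ F)\,|\det DF|$. This formula holds for any $C^1$ map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ that is injective on the Borel set $S$, even if its Jacobian vanishes (Evans and Gariepy 2015, Section 3.3). ∎

## B Proof of Theorem 3.3

**Proof.** We first record a property of the PDMP $Z$ alone. By the growth assumption, $\|\dot z\|\le C(1+\|z\|)$ along (1) for some $C$. Reflections preserve $\|z\|$, so
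$$1+\|Z_t\|\le(1+\|z_0\|)e^{Ct}. \tag{6}$$
The bounce rate is thus bounded on bounded time intervals, and almost surely each such interval contains finitely many bounces.

The density (3) vanishes wherever the slope is not positive. Together with (2), this shows that almost surely every bounce time $\tau$ satisfies $a(Z_{\tau-})>0>a(Z_\tau)$. Call such a path *$\Delta$-good* if, for each of its bounce times $\tau\le T+1$,
$$a(Z_t)>0\ \text{ on }[(\tau-\Delta)^+,\tau),\qquad a(Z_t)<0\ \text{ on }[\tau,\tau+\Delta]. \tag{7}$$
There are finitely many such $\tau$, and $a(Z_t)$ is right-continuous with left limits. Almost every path is therefore $\Delta$-good for all small $\Delta$, and
$$\mathbb P(Z\text{ is }\Delta\text{-good})\to1\qquad\text{as }\Delta\to0. \tag{8}$$

Next we couple the processes. Let $\varepsilon_n$ be the inertia given to $Z^{\rm H}_\Delta$ at time $n\Delta$. Generate $Z=Z^{\rm P}_\Delta$ from $z_0$, one interval $I_n=(n\Delta,(n+1)\Delta]$ at a time. Its first bounce in $I_n$, if any, occurs when $\int_{n\Delta}^ta^+(Z_s)\,ds$ reaches $\varepsilon_n$. Later bounces in $I_n$ use fresh independent exponentials. By the Markov property, $Z$ has the law of the PDMP for every $\Delta$.

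By (8), it suffices to show that the two paths agree on $[0,T]$ whenever $\Delta\le1$ and $Z$ is $\Delta$-good. Suppose they agree at time $n\Delta\le T$. Along the PDMP path, define
$$\iota_t=\varepsilon_n-\int_{n\Delta}^ta(Z_s)\,ds,\qquad t\in I_n .$$

If $Z$ has no bounce in $I_n$, then $\iota_t\ge\varepsilon_n-\int_{n\Delta}^ta^+(Z_s)\,ds>0$ throughout $I_n$.

Otherwise, let $\tau$ be its first bounce in $I_n$. By (7), $a=a^+$ along the path on $[n\Delta,\tau)$, so $\iota_t$ first vanishes exactly at $\tau$. On the rest of $I_n$ the slope is negative, so $\iota_t$ is positive again and $Z$ has no further bounce.

In both cases, $(Z_t,\iota_t)$ follows the free flow and reflects, with positive incoming slope, precisely when its inertia vanishes. It is therefore the bouncy trajectory started from $(Z_{n\Delta},\varepsilon_n)$. That trajectory is thus well-defined on $I_n$, and the two paths agree there. Induction on $n$ completes the proof. ∎

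**Remark** (*rate of convergence*). Suppose that $U_{\rm tar}$ is also $C^2$. Between bounces, the slope has time derivative $v^\top\nabla^2U_{\rm dif}\,v-\nabla U_{\rm sur}^\top\nabla U_{\rm dif}$. By (6), its absolute value on $[0,T+2]$ is at most a deterministic constant $L$. By (2), $|a(Z_t)|$ is then $L$-Lipschitz on this interval, including across bounces.

Let $\Delta\le1$. If a bounce at $\tau\le T+1$ has incoming slope greater than $L\Delta$, the slope cannot vanish within time $\Delta$ of $\tau$. The slope can pass from negative to positive only through zero, so (7) holds at $\tau$.

The probability that the paths differ on $[0,T]$ is therefore at most the expected number of bounces up to $T+1$ with incoming slope at most $L\Delta$. Since bounces have intensity $a^+$, this expectation equals
$$\mathbb E\int_0^{T+1}a^+(Z_t)\,\mathbf 1\{a(Z_t)\le L\Delta\}\,dt\ \le\ L\Delta\int_0^{T+1}\mathbb P\{0<a(Z_t)\le L\Delta\}\,dt .$$
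The right side is at most $(T+1)L\Delta$, and it is $o(\Delta)$ by dominated convergence.
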